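# Nearest to Near Neighbor with a Random Pivot

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Har-Peled, Indyk and Motwani that, in any metric space, an approximate nearest neighbor query reduces to $O(\log n)$ approximate near neighbor queries. We obtain the same approximation factor, space, query time, construction time and failure probability. The data structure picks a random pivot and recurses on disjoint clusters, and its height is bounded as in quickselect. We also derive, with full proofs, their three nearest neighbor data structures for $\ell_1^d$.

**Key words and phrases:** approximate nearest neighbor, metric spaces, random pivots

## 1 Introduction

Let $P$ be a set of $n$ points in a metric space. A *$c$-approximate nearest neighbor* of a query $q$ is a point of $P$ at most $c$ times as far from $q$ as the closest one. Hashing methods solve an easier, fixed-radius problem, the *near* neighbor problem: if some point is within distance $r$ of $q$, find one within distance $cr$. One could build a structure on $P$ for each radius in a geometric progression, but the number of radii needed is not bounded in terms of $n$.

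The central theorem of Har-Peled, Indyk and Motwani [6, Theorems 2.9 and 2.10] overcomes this obstacle, and all of their nearest neighbor bounds rest on it. This paper gives a simpler proof of that theorem.

**Our results.** Given a near neighbor structure with approximation $c$ and failure probability $f$, and any $\gamma\in(1/n,1)$, we find a $c(1+\gamma)^2$-approximate nearest neighbor using $O(\log n)$ near neighbor queries. The space grows by a factor of $O(\gamma^{-1}\log^2 n)$, the failure probability is $O(f\log n)$, and the construction time is that of [6] (Theorems 2.5 and 2.6).

The three data structures announced in [6] follow. Let $c=1+\varepsilon$ with $\varepsilon>1/n$, let $d\le n$, and let $\gamma>0$ be constant. We obtain $c(1+\gamma)$-approximate nearest neighbor structures for $\ell_1^d$ with these bounds, numbered as in [6]:

- **(1)** For $\varepsilon<1/2$: no errors, query time $O(d\log n)$, and space and expected construction time $O(n\log^2 n)\cdot O(1/\varepsilon)^d$.
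- **(1b)** For $\varepsilon<1/2$: query time $O(d\log^2 n/\varepsilon^2)$, and space and expected construction time $n^{O(1/\varepsilon^2)}$.
- **(2)** Query time $O(dn^{1/c}\log n\log\log n)$ and space $O(dn+n^{1+1/c}\log^2 n\log\log n)$.

The last two answer each query correctly with probability at least $2/3$. We do not revisit the applications in [6] to Voronoi diagrams and spanning trees.

**Our techniques.** Each node of the tree in [6] is built around one radius, an estimate of the radius at which a connected component first holds most of the points. The distance from the query to the data may be much smaller than this radius, comparable to it, or much larger. The last case requires a second clustering and an extra recursive call on representatives. That call loses accuracy, so errors must be tracked across levels. It also duplicates points, so the space bound needs a recurrence, which is solved by a convexity argument.

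We let the query set the radius, namely its own distance $t$ to a pivot $p\in P$. The nearest neighbor is then no farther than $t$, so the third case cannot occur. We can prepare for every $t$ at once, because a point $x$ matters only at radii polynomially related to its distance from $p$.

As a result, the children of a node are disjoint, and the search keeps the exact nearest neighbor until its last step. The radius estimate, the second clustering, the representatives, the accumulated error and the space recurrence all disappear.

### 1.1 Related work

**Prior work.** The first reduction used the ring-cover trees of Indyk and Motwani [9]. Har-Peled [4] replaced them by the three-way recursion just described, and [6] simplified it further. The textbook version [5] organizes the recursion around a hierarchically well-separated tree. The proofs in [4, 5, 6] are the simplest we know, and each recurses on representatives.

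Sabharwal, Sharma and Sen [15] simplify the construction of [4] and reduce its space, a saving we do not pursue. Ma and Li [13] give a reduction for $\mathbb R^d$ whose space is exponential in $d$.

**Borrowed ideas.** From [4, 6] we keep the use of connected components at a polynomially small radius and the final binary search. The graph search with deletions in Lemma 2.2 is Algorithm 1 of [6], and we reprove what we need of it. Grouping points by distance to a pivot goes back to Burkhard and Keller [2]; see also vantage point trees [16] and the ring separator trees for doubling metrics [7, 11]. The height analysis is the standard one for Hoare's selection algorithm [8].

To our knowledge, the reduction obtained by combining these ideas is new. The fixed-radius structures of Section 3 use known techniques, credited there.

### 1.2 Notation

The metric is $D$, and $B(q,r)$ is the closed ball of radius $r$ about $q$.

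**Definition 1.1.** A *$(c,r)$-near neighbor structure* for a set $A$ answers a query $q$ with either null or a point of $A\cap B(q,cr)$. It *errs* if it answers null although $A\cap B(q,r)\neq\emptyset$. It has *failure probability* $f$ if it errs on each fixed $q$ with probability at most $f$. It is *adaptive* if it supports deletions and, with probability at least $1-f$, errs in no sequence of deletions and queries of points of $A$.

An answer that is too far away or already deleted can be detected and replaced by null. So the structures assumed in [6] satisfy this definition.

For $m$ points, let $S(m)$, $T(m)$, $Q(m)$ and $U(m)$ bound the space, construction time, query time and deletion time. We make the usual assumptions that $S(m)/m$, $T(m)/m$, $Q(m)$ and $U(m)$ are nondecreasing, that $S(m)\ge m$, and that $T(m)/m$ and $Q(m)$ cover one distance computation. As is implicit in [6], $1<c\le n^{O(1)}$.

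We work on a real RAM with rounding, logarithms, powers and hash tables, as needed for the grids in [6, Sections 3.3 and 3.4]. The reduction uses these operations only to index structures by their radii.

## 2 Reduction from nearest to near neighbor

### 2.1 Outline

Each node has a pivot $p$. If the query is at distance $t$ from $p$, structures built on rings around $p$ can answer near neighbor queries at radii between $t/\mathrm{poly}(n)$ and $t$. We try the smallest radius first. If the answer is null, a binary search finishes the job. Otherwise, the returned point lies in the same tiny cluster as the nearest neighbor, and we continue in that cluster.

The cluster of a point $x$ contains only points closer to $x$ than the pivot is. For a random pivot, this is at most half of the points on average.

### 2.2 Subroutines

Fix $\gamma\in(1/n,1)$ and put $K=64c^2n$. A *scale* is an integer power of $1+\gamma$. Given a set $V\subseteq P$ and a pivot $p\in V$, write $\rho(x)=D(x,p)$.

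**Rings.** The *ring* of a scale $r$ is
$$V_r=\{x\in V:\ \gamma r\le\rho(x)\le 2Kr\}.$$
The pivot lies in no ring. Any other point lies in at most
$$M=1+\log_{1+\gamma}(2K/\gamma)=O(\gamma^{-1}\log n)$$
rings.

**Lemma 2.1.** *If $(1+\gamma)r\le\rho(q)\le Kr$, then $V\cap B(q,r)\subseteq V_r$.*

*Proof.* For $x\in B(q,r)$ we have $\gamma r\le\rho(q)-r\le\rho(x)\le\rho(q)+r\le2Kr$. ∎

**Clusters.** The next lemma supplies the children of a node.

**Lemma 2.2.** *Let $m=|V|$. With $O(m^2)$ distance computations one can partition $V\setminus\{p\}$ into clusters so that the cluster $C(x)$ of each point $x$ satisfies:*

1. *every $y\in C(x)$ has $D(x,y)<\rho(x)$;*
2. *every $y\in V$ with $D(x,y)\le\rho(x)/(8cn)$ is in $C(x)$.*

*With adaptive structures, time $O(T(m)+mQ(m)+mU(m))$ suffices. In that case property 1 always holds, and property 2 holds for each fixed $x$ with probability at least $1-2f$.*

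*Proof.* Call a pair $x,y\in V\setminus\{p\}$ *short* if $D(x,y)\le\max(\rho(x),\rho(y))/(2n)$. The components of any graph whose edges are short pairs have property 1. Indeed, let $R$ be the maximum of $\rho$ on a component. A simple path has fewer than $n$ edges, so the component has diameter less than $R/2$. Hence $\rho>R/2$ throughout it. Taking all short pairs as edges gives property 2 as well.

For the faster construction, consider the nonempty sets $A_R=\{x\in V:R\le\rho(x)<4R\}$, where $R$ is an integer power of two. Every point other than $p$ is in exactly two of them. Build an adaptive structure of radius $R/(2cn)$ on $A_R$, and run a graph search:

- Delete each point from the structure when it is first reached.
- Process a reached point $x$ by querying it until the answer is null. Each returned point becomes reached and is joined to $x$ by an edge.
- When all reached points have been processed, restart from any remaining point.

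This takes $|A_R|$ deletions and at most $2|A_R|$ queries. Every edge has length at most $R/(2n)$, so it is short. If the structure never errs, any two points of $A_R$ within distance $R/(2cn)$ become connected, since the processing of the one reached first cannot end before the other is reached.

The clusters are the components of the union of these graphs. For $x,y$ as in property 2, the values $\rho(x)$ and $\rho(y)$ are within a factor of two, so both points lie in some $A_R$. Moreover, $D(x,y)\le\rho(x)/(8cn)<R/(2cn)$. Thus property 2 holds for $x$ unless one of the two structures containing $x$ errs. ∎

### 2.3 The reduction

**Data structure construction.** Let $h=\lceil2\log_2n\rceil+1$.

> **Algorithm 1: Construct$(P)$.**
>
> 1. Grow a tree with root $P$. At each node $V$, choose a uniformly random pivot, and make the clusters of Lemma 2.2 the children of $V$. If a node appears at depth $h$, discard the tree and start again.
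> 2. At each node $V$, build a $(c,r)$-near neighbor structure $Z_r$ on every nonempty ring $V_r$, using fresh randomness. For an empty ring, $Z_r$ is not stored and answers null.

**Lemma 2.3.** *Each attempt in step 1 succeeds with probability at least $1/2$.*

*Proof.* Fix $x\in P$. Let $N_j$ be the size of the node at depth $j$ containing $x$, or $0$ if there is none. Given such a node, order its points by distance from $x$. If the pivot is the $i$th point, then $N_{j+1}\le i-1$ by property 1. Since $i$ is uniform, $\mathbf E[N_{j+1}]\le\mathbf E[N_j]/2$. So $x$ reaches depth $h$ with probability at most $n/2^h\le1/(2n)$. Sum over $x$. ∎

**Search.** A query starts at the root.

> **Algorithm 2: Search$(V,q)$.**
>
> 1. Let $p$ be the pivot of $V$ and $t=D(q,p)$. If $t=0$, return $p$. Otherwise, let $r_0<\dots<r_k$ denote the scales in $[t/K,t]$.
> 2. If $Z_{r_0}$ answers $q$ with a point $y$, return Search$(C(y),q)$.
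> 3. Otherwise set $i=0$, $j=k$ and $y=p$. While $j>i+1$, query $Z_{r_l}$ for $l=\lfloor(i+j)/2\rfloor$. If the answer is null, set $i=l$; if not, set $j=l$ and let $y$ be the answer. Finally, return $y$.

Note that $1\le k\le M$, that $r_0<2t/K$, and that $t<(1+\gamma)r_k$.

**Lemma 2.4.** *Let $x$ be a nearest neighbor of $q$ in $P$. Suppose that every cluster containing $x$ has property 2 for $x$, and that no queried structure containing $x$ errs. Then the search returns a $c(1+\gamma)^2$-approximate nearest neighbor.*

*Proof.* We first show that every visited node contains $x$. Suppose $x\in V$ and step 2 finds $y$. Then
$$D(q,x)\le D(q,y)\le cr_0<\frac{t}{32cn}.$$
Hence $\rho(x)>t/2$, and so $D(x,y)<t/(16cn)<\rho(x)/(8cn)$. By property 2, $C(y)=C(x)$.

Now consider the last node, where we may assume $t>0$. Lemma 2.1 applies to every $r_l$ with $l<k$, so a null answer from $Z_{r_l}$ implies $D(q,x)>r_l$. Therefore
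$$D(q,x)>r_i\qquad\text{and}\qquad D(q,y)\le c(1+\gamma)r_j$$
hold at the start of step 3 and after each iteration. At the end, $r_j=(1+\gamma)r_i$. ∎

### 2.4 The result

The following are Theorems 2.9 and 2.10 of [6].

**Theorem 2.5.** *Let $P$ be a set of $n$ points in a metric space, and let $\gamma\in(1/n,1)$. Suppose $(c,r)$-near neighbor structures with failure probability $f$ are available for all $r$. Then there is a $c(1+\gamma)^2$-approximate nearest neighbor structure for $P$ with query time $O(Q(n)\log n)$, failure probability $O(f\log n)$ and space $O(\gamma^{-1}S(n)\log^2n)$. Its near neighbor structures hold $O(\gamma^{-1}n\log^2n)$ points in total.*

*Proof.* Use the first construction in Lemma 2.2. The nodes at each of the at most $h$ depths are disjoint, so every point lies in at most $hM$ rings. The rings thus have total size at most $nhM$, and the space is $O(hM\,S(n))$.

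A search makes at most $h+\lceil\log_2M\rceil=O(\log n)$ queries. They go to distinct, independently built structures, so each errs with probability at most $f$ given the earlier answers. Apply Lemma 2.4. ∎

**Theorem 2.6.** *If the near neighbor structures are adaptive, a structure with all the guarantees of Theorem 2.5 can be built in expected time*
$$O\big(\gamma^{-1}T(n)\log^2n+(Q(n)+U(n))\,n\log n\big).$$

*Proof.* Use the second construction in Lemma 2.2, with fresh randomness at each node. An attempt costs $O(T(n)+nQ(n)+nU(n))$ per depth, and the expected number of attempts is at most two. The rings cost $O(hM\,T(n))$.

Fix a query and a nearest neighbor $x$. In one attempt, property 2 fails for $x$ somewhere with probability at most $2fh$. By Lemma 2.3, conditioning on the success of the attempt at most doubles this probability. The rest of the proof of Theorem 2.5 is unchanged. ∎

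In [6] the first term of the time bound is typeset as $T/(\gamma\cdot\log^2n)$. The bound that its analysis gives is $(T/\gamma)\log^2n$, as here.

## 3 Approximate near neighbor

We now supply the fixed-radius structures behind results (1), (1b) and (2). Take $\gamma\le1$ constant and run the reduction with $\gamma/3$, so that the approximation is $c(1+\gamma/3)^2\le c(1+\gamma)$. Throughout, $A\subseteq P$ is the set to be stored and $r$ is the radius. Coordinates are stored once, and the structures hold pointers to them.

### 3.1 Random grids

In place of the embedding into the Hamming cube in [6], we use the random grids of Rahimi and Recht [14]. They appear as hash functions in [1].

**Lemma 3.1.** *For every $\lambda>0$ there is a random grid in $\mathbb R^d$, described by $2d$ numbers, in which any two points $x,y$ share a cell with probability $e^{-\lambda\|x-y\|_1}$.*

*Proof.* Independently for each coordinate, choose a spacing $w$ with density $\lambda^2we^{-\lambda w}$ and a uniform shift in $[0,w)$. Two reals at distance $u$ share an interval with probability
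$$\int_u^\infty(1-u/w)\,\lambda^2we^{-\lambda w}\,dw=e^{-\lambda u}.$$
Multiply over the coordinates. ∎

### 3.2 Locality-sensitive hashing

*Proof of result (2).* We follow the hashing scheme of [9]. Take $L=\lceil2n^{1/c}\rceil$ independent grids with $\lambda=\ln n/(cr)$. For each grid, hash the points of $A$ by cell. A cell's key can be recomputed from any of its points, so it need not be stored. A query inspects the points in its $L$ cells and returns the first one within distance $cr$. It gives up after $6L$ inspections.

A given point within distance $r$ misses all $L$ cells with probability at most $(1-n^{-1/c})^L\le e^{-2}$. A point beyond distance $cr$ falls in each cell with probability at most $1/n$. By Markov's inequality, such points occur $6L$ or more times with probability at most $1/6$. The failure probability is therefore below $1/3$. With $a=O(\log\log n)$ independent copies it is at most $1/(3hM)$.

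Build the tree as in Theorem 2.5, and let all rings use the same $aL$ grids, scaled by their radii. At most $hM$ rings contain a fixed nearest neighbor of the query. By Lemma 2.4 and a union bound, which needs no independence, the search fails with probability at most $1/3$. The space is $O(dn+daL+nhMaL)$ and the query time is $O(daL\log n)$, as claimed. ∎

### 3.3 Bucketing

*Proof of result (1).* As in [9], use a fixed grid of side $\varepsilon r/d$, whose cells have diameter $\varepsilon r$. List each $x\in A$ in every cell that meets $B(x,r)$, and hash the nonempty lists. A query returns any point listed in its cell, or null if there is none. This takes $O(d)$ time, the returned point is within distance $(1+\varepsilon)r$, and the structure never errs.

The cells listing $x$ lie in $B(x,2r)$, which has volume $(4r)^d/d!$. So there are at most $(4d/\varepsilon)^d/d!\le(4e/\varepsilon)^d$ of them, and they can be enumerated by walking through adjacent cells. With doubly linked lists, a point can be inserted or deleted in time $O(1/\varepsilon)^d$. Apply Theorem 2.6 with $f=0$. ∎

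*Proof of result (1b).* We tabulate the answers for short binary sketches, following Kushilevitz, Ostrovsky and Rabani [12]. Take a random grid with $\lambda=1/r$. Label the cells that meet $A$ with independent random bits, and all other cells with $0$. The labels of a point $x\in A$ and a query $q$ differ with probability
$$\tfrac12\big(1-e^{-\|q-x\|_1/r}\big).$$
This is at most $\alpha=(1-e^{-1})/2$ for $x\in B(q,r)$, and at least $\beta=(1-e^{-c})/2$ for $x\notin B(q,cr)$. Note that $\beta-\alpha=\Omega(\varepsilon)$.

Repeat independently to obtain sketches of $b=O(\varepsilon^{-2}\log n)$ bits, and let $\tau=b(\alpha+\beta)/2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the sketch of $q$ is within Hamming distance $\tau$ of the sketch of every point of $A\cap B(q,r)$, and of no point of $A\setminus B(q,cr)$.

For each of the $2^b$ strings, store a point of $A$ whose sketch is within distance $\tau$ of it, if there is one. A query looks up its own sketch and checks the distance to the stored point. This gives $Q=O(db)$, $f=1/n$, and space and construction time $n^{O(1/\varepsilon^2)}$. Apply Theorem 2.5, whose tree takes expected time $O(dn^2\log n)$ to build. ∎

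**Extension to other norms.** For fixed $s\in[1,2]$ and $\delta>0$, the space $\ell_s^d$ embeds linearly into $\ell_1^{O(d)}$ with distortion $1+\delta$ ([10] for $s<2$, and [3] for $s=2$). Exactly as in [6], this carries results (1b) and (2) over to $\ell_s^d$, at the cost of applying the embedding to the data and to each query. Result (1) needs no embedding. With side $\varepsilon r/d^{1/s}$ the cell count is unchanged, because an $\ell_s$ ball of radius $2r$ lies in an $\ell_1$ ball of radius $2rd^{1-1/s}$.

## References

[1] A. Backurs, P. Indyk and T. Wagner: Space and time efficient kernel density estimation in high dimensions. *NeurIPS*, 2019.

[2] W. A. Burkhard and R. M. Keller: Some approaches to best-match file searching. *Commun. ACM* 16(4):230–236, 1973.

[3] T. Figiel, J. Lindenstrauss and V. D. Milman: The dimension of almost spherical sections of convex bodies. *Acta Math.* 139:53–94, 1977.

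[4] S. Har-Peled: A replacement for Voronoi diagrams of near linear size. *Proc. 42nd FOCS*, 94–103, 2001.

[5] S. Har-Peled: *Geometric Approximation Algorithms*. Amer. Math. Soc., 2011.

[6] S. Har-Peled, P. Indyk and R. Motwani: Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing* 8:321–350, 2012.

[7] S. Har-Peled and M. Mendel: Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35(5):1148–1184, 2006.

[8] C. A. R. Hoare: Algorithm 65: Find. *Commun. ACM* 4(7):321–322, 1961.

[9] P. Indyk and R. Motwani: Approximate nearest neighbors: Towards removing the curse of dimensionality. *Proc. 30th STOC*, 604–613, 1998.

[10] W. B. Johnson and G. Schechtman: Embedding $\ell_p^m$ into $\ell_1^n$. *Acta Math.* 149:71–85, 1982.

[11] R. Krauthgamer and J. R. Lee: The black-box complexity of nearest-neighbor search. *Theoret. Comput. Sci.* 348:262–276, 2005.

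[12] E. Kushilevitz, R. Ostrovsky and Y. Rabani: Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30(2):457–474, 2000.

[13] H. Ma and J. Li: An algorithm for reducing approximate nearest neighbor to approximate near neighbor with $O(\log n)$ query time. arXiv:1809.09776, 2018.

[14] A. Rahimi and B. Recht: Random features for large-scale kernel machines. *NIPS*, 2007.

[15] Y. Sabharwal, N. Sharma and S. Sen: Nearest neighbors search using point location in balls with applications to approximate Voronoi decompositions. *J. Comput. System Sci.* 72(6):955–977, 2006.

[16] P. N. Yianilos: Data structures and algorithms for nearest neighbor search in general metric spaces. *Proc. 4th SODA*, 311–321, 1993.
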